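\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\av}{\mathit{av}}
\newcommand{\pv}{\mathit{pv}}
\newcommand{\ob}{\mathit{ob}}
\newcommand{\h}[1]{\mathsf{#1}}
\newcommand{\tr}[1]{\lfloor #1\rfloor}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\vld}{\mathsf{vld}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}

\title{A Short Proof of Faithfulness for the Embedding of\\
Carmo and Jones's Dyadic Deontic Logic in HOL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Benzm\"uller,
Farjami and Parent that their embedding of Carmo and Jones's dyadic deontic
logic (in its 2013 version) in higher-order logic, with its eight axioms, is
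sound and complete under Henkin semantics.

The proof rests on one observation: in a Henkin model of the axioms, the
obligation function is either empty or determined by a single set of worlds.
This observation also supplies a step that is missing from the original
argument for non-standard models.
\end{abstract}

\section{Introduction}

A dyadic deontic logic treats obligations that hold under a condition. The
system of Carmo and Jones \cite{CJ13}, called DDL below, interprets them by a
function $\ob$ that assigns to every set of worlds the propositions
obligatory in that context. Benzm\"uller, Farjami and Parent \cite{BFP}
translated DDL into classical higher-order logic (HOL), so that HOL provers
can be used for deontic reasoning. Their main theorem says that the
translation is \emph{faithful}: a formula is valid in DDL if and only if its
translation holds in all Henkin models of eight axioms that describe the DDL
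models. The work also appeared as \cite{BFP18,BFP22}. Our numbering and
comments refer to the arXiv version \cite{BFP}.

This article gives a simpler proof of that theorem. The original proof has
four lemmas. The first two verify the axioms in a possibly non-standard Henkin
model built from a DDL model. They become unnecessary if one takes the
standard model, in which the axioms are just the definition of a DDL model.
The third is an induction on formulas, which we keep in condensed form as
Lemma~\ref{lem:truth}. The fourth turns a Henkin model into a DDL model, and
it contains the only difficulty. A Henkin model may lack some sets of worlds,
whereas a DDL model must define $\ob$, subject to five conditions, on all of
them. In \cite{BFP} the function is simply copied and the conditions are not
checked; Remark~\ref{rem:gap} shows that copying can fail. We instead write
down the required function. Unless there are no obligations at all, it is
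\[
Y\in\ob(X)\quad\text{iff}\quad X\cap Y\neq\emptyset\ \text{ and }\
X\cap G\subseteq Y,
\]
where $G$ is the intersection of the unconditional obligations. For a function
of this form the five conditions are immediate. The proof needs no reduction
to countable models, no finite model property and no proof calculus.

The closest work on the structure of $\ob$ is by Kjos-Hanssen. The chain of
implications~\eqref{eq:chain} below is his argument from
\cite[Theorem~1.2]{KH17}, where it served to criticise Carmo and Jones's
conditions. In \cite[Theorem~6]{KH26} he classified the finite models of their
1997 system, which has a stronger rule for binary intersections. His nonempty
models have the form displayed above, with at most one world outside $G$. Our
Lemma~\ref{lem:ext} treats the intersection condition of DDL, for arbitrary
sets of worlds and inside arbitrary Henkin models. Short machine-checked
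faithfulness proofs are known for propositional modal logic \cite{B25,BP26}.
They are inductions of the same kind as Lemma~\ref{lem:truth}. Since they
compare two embeddings within one proof assistant, the problem of missing sets
does not arise in them.

Sections~\ref{sec:ddl} and~\ref{sec:hol} fix the definitions of DDL and HOL.
Section~\ref{sec:emb} recalls the embedding and proves the theorem, with the
whole proof contained in Section~\ref{sec:proof}. Section~\ref{sec:concl}
concludes.

\section{Carmo and Jones's Dyadic Deontic Logic}\label{sec:ddl}

We use the formulation of \cite{BFP}. Over a countable set $P$ of atoms $q$,
the \emph{formulas} are
\[
\varphi,\psi ::= q \mid \neg\varphi \mid \varphi\vee\psi \mid \Box\varphi
\mid \Box_a\varphi \mid \Box_p\varphi \mid \bigcirc(\psi/\varphi)
\mid \bigcirc_a\varphi \mid \bigcirc_p\varphi .
\]
A \emph{DDL model} $M=\langle S,\av,\pv,\ob,V\rangle$ consists of a nonempty
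set $S$ of worlds and functions $\av,\pv\colon S\to\Pow(S)$,
$\ob\colon\Pow(S)\to\Pow(\Pow(S))$ and $V\colon P\to\Pow(S)$. The following
must hold for all $s\in S$, all $X,Y,Z\subseteq S$ and all
$\beta\subseteq\Pow(S)$.
\begin{center}
\begin{tabular}{ll}
(av) & $\av(s)\neq\emptyset$.\\
(pv1) & $\av(s)\subseteq\pv(s)$.\\
(pv2) & $s\in\pv(s)$.\\
(ob1) & $\emptyset\notin\ob(X)$.\\
(ob2) & If $Y\cap X=Z\cap X$, then $Y\in\ob(X)$ iff $Z\in\ob(X)$.\\
(ob3) & If $\emptyset\neq\beta\subseteq\ob(X)$ and
        $(\bigcap\beta)\cap X\neq\emptyset$, then $\bigcap\beta\in\ob(X)$.\\
(ob4) & If $Y\subseteq X\subseteq Z$ and $Y\in\ob(X)$, then
        $(Z\setminus X)\cup Y\in\ob(Z)$.\\
(ob5) & If $Y\subseteq X$, $Z\in\ob(X)$ and $Y\cap Z\neq\emptyset$, then
        $Z\in\ob(Y)$.
\end{tabular}
\end{center}
The valuation $V$ extends to all formulas as follows.
\[
\begin{array}{lcl}
s\in V(\neg\varphi) &\text{iff}& s\notin V(\varphi)\\
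s\in V(\varphi\vee\psi) &\text{iff}& s\in V(\varphi)\cup V(\psi)\\
s\in V(\Box\varphi) &\text{iff}& V(\varphi)=S\\
s\in V(\Box_a\varphi) &\text{iff}& \av(s)\subseteq V(\varphi)\\
s\in V(\bigcirc(\psi/\varphi)) &\text{iff}& V(\psi)\in\ob(V(\varphi))\\
s\in V(\bigcirc_a\varphi) &\text{iff}& V(\varphi)\in\ob(\av(s))
  \text{ and } \av(s)\setminus V(\varphi)\neq\emptyset
\end{array}
\]
The clauses for $\Box_p$ and $\bigcirc_p$ are those for $\Box_a$ and
$\bigcirc_a$, with $\pv$ in place of $\av$. We call $\varphi$ \emph{valid in
$M$} if $V(\varphi)=S$, and write $\models^{\mathrm{DDL}}\varphi$ if this
holds in every DDL model.

\section{Higher-order Logic}\label{sec:hol}

\subsection{Syntax}

HOL is Church's simple type theory \cite{Church}. Types are built with $\to$
from base types, which include $o$ (truth values) and $i$ (here, worlds). We
write $\tau$ for $i\to o$. Terms are built from typed constants and variables
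by application and $\lambda$-abstraction, and formulas are terms of type $o$.
The logical constants are $\neg$, $\vee$ and, at each type, $=$ and $\Pi$.
The expression $\forall\h{x}.\,t$ abbreviates $\Pi(\lambda\h{x}.\,t)$, and
$\top,\bot,\wedge,\to,\leftrightarrow,\exists$ are defined in the usual way.
Variables and non-logical constants are set in sans-serif type. The scope of a
binder extends as far to the right as possible.

\subsection{Semantics}

A \emph{Henkin model} $H=\langle D,I\rangle$ \cite{Henkin,BBK} has a nonempty
domain $D_\alpha$ for each type $\alpha$, where $D_o=\{T,F\}$ and
$D_{\alpha\to\gamma}$ is some set of functions from $D_\alpha$ to $D_\gamma$.
The map $I$ sends each constant into the domain of its type, and the logical
constants have their usual meaning. In particular, a quantifier of type
$\alpha$ ranges over $D_\alpha$. Under an assignment $g$, denotations are
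given by
\[
\|\h{c}\|^g=I(\h{c}),\quad \|\h{x}\|^g=g(\h{x}),\quad
\|t\,u\|^g=\|t\|^g(\|u\|^g),\quad
\|\lambda\h{x}.\,t\|^g=\bigl(d\mapsto\|t\|^{g[d/\h{x}]}\bigr).
\]
It is required that every term, under every assignment, denotes an element of
the domain of its type. Denotations are invariant under $\beta$-conversion,
and we omit $g$ for closed terms. The model is \emph{standard} if each
$D_{\alpha\to\gamma}$ contains all functions. Every standard model is a Henkin
model.

We write $H\models t$ if the formula $t$ denotes $T$ under all assignments,
and $\Sigma\models^{\mathrm{HOL}}t$ if $H\models t$ for every Henkin model $H$
of the set $\Sigma$.

Elements of $D_{\alpha\to o}$ are identified with subsets of $D_\alpha$.
Because all terms denote, $D_\tau$ contains $\emptyset$ and $D_i$ and is
closed under complement and under finite unions and intersections.

\section{DDL as a Fragment of HOL}\label{sec:emb}

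\subsection{The Embedding}

The non-logical constants are $\h{av}$ and $\h{pv}$ of type $i\to\tau$,
$\h{ob}$ of type $\tau\to\tau\to o$, and $\h{q}$ of type $\tau$ for each atom
$q$. The variables $\h{W},\h{U}$ have type $i$, the variables
$\h{X},\h{Y},\h{Z}$ have type $\tau$, and $\h{B}$ has type $\tau\to o$. Up to
$\beta$-conversion, the translation of \cite{BFP} sends each formula to the
following closed term of type $\tau$.
\[
\begin{array}{lcl}
\tr{q} &=& \h{q}\\
\tr{\neg\varphi} &=& \lambda\h{W}.\,\neg(\tr{\varphi}\,\h{W})\\
\tr{\varphi\vee\psi} &=&
  \lambda\h{W}.\,\tr{\varphi}\,\h{W}\vee\tr{\psi}\,\h{W}\\
\tr{\Box\varphi} &=& \lambda\h{W}.\,\forall\h{U}.\,\tr{\varphi}\,\h{U}\\
\tr{\Box_a\varphi} &=& \lambda\h{W}.\,\forall\h{U}.\,
  \neg(\h{av\,W\,U})\vee\tr{\varphi}\,\h{U}\\
\tr{\bigcirc(\psi/\varphi)} &=&
  \lambda\h{W}.\,\h{ob}\,\tr{\varphi}\,\tr{\psi}\\
\tr{\bigcirc_a\varphi} &=& \lambda\h{W}.\,\h{ob}\,(\h{av\,W})\,\tr{\varphi}
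  \wedge\exists\h{U}.\,\h{av\,W\,U}\wedge\neg(\tr{\varphi}\,\h{U})
\end{array}
\]
For $\Box_p$ and $\bigcirc_p$, replace $\h{av}$ by $\h{pv}$. Validity is
expressed by $\vld=\lambda\h{X}.\,\forall\h{W}.\,\h{X\,W}$.

The set $\Ax$ consists of the eight axioms below, where $\bigcap\h{B}$
abbreviates $\lambda\h{W}.\,\forall\h{Z}.\,\h{B\,Z}\to\h{Z\,W}$.\footnote{We
correct three misprints in \cite[Lemma~2]{BFP}: the type of the
$\lambda$-bound variable in OB1, the type of the family variable in OB3, and
the last quantified variable in the premise of OB4. The axioms given here are
the ones used in the proof of that lemma.}
\[
\begin{array}{ll}
\text{AV} & \h{\forall W.\,\exists U.\,av\,W\,U}\\
\text{PV1} & \h{\forall W\,U.\,av\,W\,U\to pv\,W\,U}\\
\text{PV2} & \h{\forall W.\,pv\,W\,W}\\
\text{OB1} & \h{\forall X.\,\neg(ob\,X\,(\lambda W.\,\bot))}\\
\text{OB2} & \h{\forall X\,Y\,Z.\,(\forall W.\,(Y\,W\wedge X\,W)
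  \leftrightarrow(Z\,W\wedge X\,W))\to(ob\,X\,Y\leftrightarrow ob\,X\,Z)}\\
\text{OB3} & \h{\forall B\,X.\,((\forall Z.\,B\,Z\to ob\,X\,Z)
  \wedge(\exists Z.\,B\,Z))}\\
 & \qquad\h{{}\to((\exists U.\,(\bigcap B)\,U\wedge X\,U)
  \to ob\,X\,(\bigcap B))}\\
\text{OB4} & \h{\forall X\,Y\,Z.\,((\forall W.\,Y\,W\to X\,W)\wedge ob\,X\,Y
  \wedge(\forall W.\,X\,W\to Z\,W))}\\
 & \qquad\h{{}\to ob\,Z\,(\lambda W.\,(Z\,W\wedge\neg(X\,W))\vee Y\,W)}\\
\text{OB5} & \h{\forall X\,Y\,Z.\,((\forall W.\,Y\,W\to X\,W)\wedge ob\,X\,Z
  \wedge(\exists W.\,Y\,W\wedge Z\,W))\to ob\,Y\,Z}
\end{array}
\]

\subsection{Soundness and Completeness}\label{sec:proof}

For a Henkin model $H$, put $\av_H=I(\h{av})$, $\pv_H=I(\h{pv})$,
$\ob_H=I(\h{ob})$ and $V_H(q)=I(\h{q})$. Thus $\av_H(s)$, $\pv_H(s)$ and
$V_H(q)$ belong to $D_\tau$, and $\ob_H(X)$ is a subset of $D_\tau$, defined
for $X\in D_\tau$. The $\lambda$-terms in OB1, OB3 and OB4 denote
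$\emptyset$, $\bigcap\beta$ and $(Z\setminus X)\cup Y$, where $\beta,X,Y,Z$
are the values of $\h{B},\h{X},\h{Y},\h{Z}$. The axioms therefore transcribe
the eight conditions of Section~\ref{sec:ddl}:
\begin{equation}\label{eq:read}
\parbox{0.82\textwidth}{$H$ is a model of $\Ax$ iff $\av_H,\pv_H,\ob_H$
satisfy (av)--(ob5) for all $s\in D_i$, all $X,Y,Z\in D_\tau$ and all
$\beta\in D_{\tau\to o}$.}
\end{equation}

\begin{definition}
A Henkin model $H$ \emph{matches} a DDL model
$M=\langle S,\av,\pv,\ob,V\rangle$ if $D_i=S$, $\av_H=\av$, $\pv_H=\pv$,
$V_H=V$ on atoms, and $\ob_H(X)=\ob(X)\cap D_\tau$ for all $X\in D_\tau$.
\end{definition}

\begin{lemma}\label{lem:truth}
If $H$ matches $M$, then $\|\tr{\delta}\|=V(\delta)$ for every formula
$\delta$. Hence $H\models\vld\,\tr{\delta}$ iff $\delta$ is valid in $M$.
\end{lemma}

\begin{proof}
We use induction on $\delta$. For atoms the claim is part of the definition.
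Suppose that $X=\|\tr{\varphi}\|=V(\varphi)$ and $Y=\|\tr{\psi}\|=V(\psi)$.
Evaluating the translation gives
\[
\begin{array}{l|l}
\delta & s\in\|\tr{\delta}\|\text{ iff}\\ \hline
\neg\varphi & s\notin X\\
\varphi\vee\psi & s\in X\cup Y\\
\Box\varphi & X=S\\
\Box_a\varphi & \av(s)\subseteq X\\
\bigcirc(\psi/\varphi) & Y\in\ob_H(X)\\
\bigcirc_a\varphi & X\in\ob_H(\av(s))\text{ and }
  \av(s)\setminus X\neq\emptyset
\end{array}
\]
and likewise with $\pv$ for $\Box_p$ and $\bigcirc_p$. The sets $X$, $Y$,
$\av(s)$ and $\pv(s)$ lie in $D_\tau$, so $\ob_H$ may be replaced by $\ob$.
The entries are then the clauses that define $V(\delta)$. Finally,
$\vld\,\tr{\delta}$ is true iff $\|\tr{\delta}\|=S$.
\end{proof}

\begin{lemma}\label{lem:ext}
Every Henkin model $H$ of $\Ax$ matches some DDL model.
\end{lemma}

\begin{proof}
Put $S=D_i$ and write $X^c$ for $S\setminus X$. Let $\N=\ob_H(S)$ and
$G=\bigcap\N$, with $G=S$ if $\N$ is empty. For \emph{arbitrary}
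$X,Y\subseteq S$ define
\begin{equation}\label{eq:ob}
Y\in\ob(X)\quad\text{iff}\quad
\N\neq\emptyset,\quad X\cap Y\neq\emptyset\quad\text{and}\quad
X\cap G\subseteq Y,
\end{equation}
and let $M=\langle S,\av_H,\pv_H,\ob,V_H\rangle$.

\medskip\noindent
\emph{Step 1: $M$ is a DDL model.} Conditions (av), (pv1) and (pv2) hold by
\eqref{eq:read}. If $\N=\emptyset$, then every $\ob(X)$ is empty and the
other conditions are trivial. Otherwise we read them off \eqref{eq:ob}.
\begin{center}
\begin{tabular}{ll}
(ob1) & $X\cap\emptyset=\emptyset$.\\
(ob2) & The right side of \eqref{eq:ob} depends on $Y$ only through
        $X\cap Y$.\\
(ob3) & $\bigcap\beta$ meets $X$ by assumption, and contains $X\cap G$ since
        each member of $\beta$ does.\\
(ob4) & $(Z\setminus X)\cup Y$ meets $Z$ since
        $\emptyset\neq Y\subseteq Z$, and contains
        $(Z\setminus X)\cup(X\cap G)\supseteq Z\cap G$.\\
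(ob5) & $Z$ meets $Y$ by assumption, and
        $Y\cap G\subseteq X\cap G\subseteq Z$.
\end{tabular}
\end{center}

It remains to compare $\ob_H$ with $\ob$. Fix $X,Y\in D_\tau$. From here on,
(ob1)--(ob5) refer to $\ob_H$, for which \eqref{eq:read} provides them on
$D_\tau$.

\medskip\noindent
\emph{Step 2: $Y\in\ob_H(X)$ implies $Y\in\ob(X)$.} By (ob2) we have
$X\cap Y\in\ob_H(X)$, so $X\cap Y\neq\emptyset$ by (ob1). By (ob4),
$X^c\cup(X\cap Y)\in\N$. Hence $\N\neq\emptyset$ and $G\subseteq X^c\cup Y$,
that is, $X\cap G\subseteq Y$.

\medskip\noindent
\emph{Step 3: $Y\in\ob(X)$ implies $Y\in\ob_H(X)$.} For each $Z\in\N$,
\begin{equation}\label{eq:chain}
Z\in\ob_H(S)
\overset{\text{(ob5)}}{\Longrightarrow} Z\in\ob_H(Z\cup Y^c)
\overset{\text{(ob4)}}{\Longrightarrow} Z\cup Y\in\ob_H(S)
\overset{\text{(ob5)}}{\Longrightarrow} Z\cup Y\in\ob_H(X).
\end{equation}
The first implication uses $Z\neq\emptyset$, which holds by (ob1). The second
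uses $(Z\cup Y^c)^c\cup Z=Z\cup Y$, and the third uses
$X\cap Y\neq\emptyset$. So $\beta=\{Z\cup Y\mid Z\in\N\}$ is a nonempty
subset of $\ob_H(X)$. It belongs to $D_{\tau\to o}$, because it is the
denotation of
\[
\h{\lambda Z'.\,\exists Z.\;ob\,(\lambda W.\,\top)\,Z\wedge
\bigl(Z'=\lambda W.\,Z\,W\vee Y\,W\bigr)}
\]
when $\h{Y}$ is assigned the value $Y$. Now $\bigcap\beta=G\cup Y$, and
$(G\cup Y)\cap X=Y\cap X\neq\emptyset$ since $X\cap G\subseteq Y$. Thus (ob3)
gives $G\cup Y\in\ob_H(X)$, and (ob2) gives $Y\in\ob_H(X)$.
\end{proof}

\begin{theorem}[Faithfulness of the embedding]\label{thm:main}
For every DDL formula $\varphi$,
\[
\models^{\mathrm{DDL}}\varphi\quad\text{if and only if}\quad
\Ax\models^{\mathrm{HOL}}\vld\,\tr{\varphi}.
\]
\end{theorem}

\begin{proof}
(Soundness, $\Leftarrow$) Let $M$ be a DDL model. Take a standard model $H$
with $D_i=S$ that interprets $\h{av},\h{pv},\h{ob},\h{q}$ as
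$\av,\pv,\ob,V(q)$. It matches $M$, and it satisfies $\Ax$ by
\eqref{eq:read}. Hence $H\models\vld\,\tr{\varphi}$, and $\varphi$ is valid
in $M$ by Lemma~\ref{lem:truth}.

(Completeness, $\Rightarrow$) Let $H$ be a Henkin model of $\Ax$. By
Lemma~\ref{lem:ext} it matches a DDL model $M$. Since $\varphi$ is valid in
$M$, Lemma~\ref{lem:truth} gives $H\models\vld\,\tr{\varphi}$.
\end{proof}

The two remarks that follow are not needed for the proof.

\begin{remark}[Why $\ob_H$ cannot just be copied]\label{rem:gap}
The proof of \cite[Lemma~4]{BFP} lets a set be obligatory in $M$ exactly when
$I(\h{ob})$ says so. This works for standard models. Suppose, however, that
$D_\tau\neq\Pow(S)$ and that $Y\in\ob_H(X)$ for some $X,Y$. Pick
$s\in X\cap Y$. The set $\{s\}$ is definable with equality, so it lies in
$D_\tau$, and $Y\in\ob_H(\{s\})$ by (ob5). As $D_\tau$ is closed under
complement, some set $Z\notin D_\tau$ contains $s$. Condition (ob2) then
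demands $Z\in\ob(\{s\})$, although $I(\h{ob})$ is not defined at $Z$. So the
copied function violates (ob2). The situation arises in every countable Henkin
model of $\Ax$ with infinitely many worlds and at least one obligation, and
such models exist by the L\"owenheim--Skolem theorem.
\end{remark}

\begin{remark}[The models of DDL]\label{rem:class}
Step~1 works for any $G\subseteq S$, and Steps~2 and~3 apply in particular to
standard models. So, on any nonempty set $S$, a function $\ob$ satisfies
(ob1)--(ob5) iff all its values are empty or there is a set $G\subseteq S$
such that
\[
\ob(X)=\{Y\subseteq S\mid X\cap Y\neq\emptyset\text{ and }
X\cap G\subseteq Y\}\qquad\text{for all }X\subseteq S.
\]
For finite $S$, condition (ob3) is equivalent to its restriction to families
of at most two sets, which is axiom 5(c$^-$) of \cite{KH26}. For finite sets
of worlds, this gives the classification asked for in
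\cite[Section~3]{KH26}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The embedding of DDL in HOL has been proved faithful under Henkin semantics by
one induction on formulas and one explicit description of the obligation
function. Both directions preserve the worlds and the truth set of every
formula. The same proof therefore covers any set $\Gamma$ of premises: a
formula $\varphi$ is valid in all DDL models that validate $\Gamma$ iff
$\Ax\cup\{\vld\,\tr{\gamma}\mid\gamma\in\Gamma\}\models^{\mathrm{HOL}}
\vld\,\tr{\varphi}$.

Lemma~\ref{lem:ext} uses all five conditions on $\ob$, including (ob3) for
infinite families. Variants of the logic that weaken these conditions would
need a separate argument.

\begin{thebibliography}{99}

\bibitem{B25}
C.~Benzm\"uller.
Faithful logic embeddings in HOL -- deep and shallow.
arXiv:2502.19311, 2025.

\bibitem{BBK}
C.~Benzm\"uller, C.~E. Brown and M.~Kohlhase.
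Higher-order semantics and extensionality.
\emph{Journal of Symbolic Logic}, 69(4):1027--1088, 2004.

\bibitem{BFP}
C.~Benzm\"uller, A.~Farjami and X.~Parent.
Faithful semantical embedding of a dyadic deontic logic in HOL.
arXiv:1802.08454, 2018.

\bibitem{BFP18}
C.~Benzm\"uller, A.~Farjami and X.~Parent.
A dyadic deontic logic in HOL.
In \emph{Deontic Logic and Normative Systems, 14th International Conference
(DEON 2018)}, 2018.

\bibitem{BFP22}
C.~Benzm\"uller, A.~Farjami and X.~Parent.
Dyadic deontic logic in HOL: faithful embedding and meta-theoretical
experiments.
In \emph{New Developments in Legal Reasoning and Logic}, pages 353--377.
Springer, 2022.

\bibitem{BP26}
C.~Benzm\"uller and L.~Pasetto.
Sound and complete calculi for deep and shallow embeddings of modal logics in
HOL.
arXiv:2612.08781, 2026.

\bibitem{CJ13}
J.~Carmo and A.~J.~I. Jones.
Completeness and decidability results for a logic of contrary-to-duty
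conditionals.
\emph{Journal of Logic and Computation}, 23(3):585--626, 2013.

\bibitem{Church}
A.~Church.
A formulation of the simple theory of types.
\emph{Journal of Symbolic Logic}, 5(2):56--68, 1940.

\bibitem{Henkin}
L.~Henkin.
Completeness in the theory of types.
\emph{Journal of Symbolic Logic}, 15(2):81--91, 1950.

\bibitem{KH17}
B.~Kjos-Hanssen.
A conflict between some semantic conditions of Carmo and Jones for
contrary-to-duty obligations.
\emph{Studia Logica}, 105(1):173--178, 2017. arXiv:2008.12827.

\bibitem{KH26}
B.~Kjos-Hanssen.
Classification and deontic explosion for contrary-to-duty obligations.
arXiv:2604.17703, 2026.

\end{thebibliography}

\end{document}
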